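# On the One-Sided Advantage of Absorbing Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing discrete diffusion usually attains better likelihood bounds than uniform discrete diffusion. Analyses that count evaluations of an accurate score cannot account for this, because with accurate scores both models attain the entropy of the data. We compare the two when the score network has polynomial size, and we determine the worst case in each direction.

Every uniform diffusion network can be converted, without retraining, into an absorbing network whose negative ELBO is larger by at most $\gamma\approx0.718$ nats per token. This holds for every sequence and every vocabulary size $K$. Assuming one-way functions, the constant is optimal as $K\to\infty$, and there is no converse. For every $K$ there are data on which a polynomial-size absorbing network has essentially exact scores and perplexity $1+o(1)$, while every polynomial-size uniform network has a perplexity bound of at least $K-o(1)$. So uniform diffusion can win by a factor of about $2.05$, and absorbing diffusion can win by a factor of $K$. We also show that token-dependent absorption rates can beat a common rate by a power of $K$.

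## 1 Introduction

A discrete diffusion model corrupts a sequence of $d$ tokens with a forward Markov process and trains a network to estimate the scores that reverse it. The *absorbing* process replaces tokens by a mask, and the *uniform* process replaces them by random tokens. On text, absorbing models attain better likelihood bounds (Austin et al., 2021; Lou et al., 2024). The difference narrows for small vocabularies (Schiff et al., 2025).

Huang et al. (2025) ask for a complexity advantage that would substantiate this. They observe that an absorbing model knows which tokens are valid, whereas a uniform model keeps denoising tokens that are already correct. From this they obtain samplers with $O(d\ln d)$ and $O(d)$ score evaluations, against the $O(d\ln(d/\epsilon))$ bound for uniform diffusion. Later work shows that evaluation counts do not consistently favor absorption. Both processes adapt to dual total correlation (Dmitriev et al., 2026a,b). On random codes, uniform diffusion needs only $\tilde O(\sqrt d)$ evaluations where absorbing diffusion can need $\tilde\Omega(d)$ (Chen and Wang, 2026).

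All these results assume an accurate score network and charge one unit for evaluating it. But the forward process also decides which function the network has to compute. In this paper we ask how much it can matter, for networks of polynomial size, which process is used. The answer is asymmetric (Table 1). Our contributions are as follows.

- **Absorbing diffusion is never much worse.** Any uniform network yields an absorbing network that loses at most
$$\gamma=\frac1e+\int_1^\infty\frac{e^{-u}(1-e^{-u})}{u-1+e^{-u}}\,du\approx0.718\tag{1}$$
nats per token. A version that calls the network only once loses at most $\pi^2/6$. These bounds are unconditional (Theorem 3.2).
- **Uniform diffusion can fail completely.** If one-way functions exist, some distributions have small and essentially exact absorbing scores, while no polynomial-size uniform network improves on blind guessing by a constant per token (Theorem 4.1).
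- **The constant is sharp, and other processes behave differently.** Under the same assumption, $\gamma$ cannot be lowered (Theorem 5.2). No constant suffices for the anisotropic absorbing processes discussed by Huang et al. (Corollary 5.3). No forward process is at least as good as an inequivalent one on all data (Theorem 5.4).

**Table 1.** Comparisons of the two processes. Theorems 4.1 and 5.2 assume one-way functions.

| Result | Quantity compared | Advantage of absorbing | Advantage of uniform |
|---|---|---|---|
| Huang et al. (2025) | Upper bounds on evaluations | $O(d)$ vs. $O(d\ln(d/\epsilon))$ | |
| Chen and Wang (2026) | Evaluations on random codes | | $\tilde O(\sqrt d)$ vs. $\tilde\Omega(d)$ |
| Theorem 4.1 | Size of an accurate network | Polynomial vs. superpolynomial | |
| Theorems 3.2, 4.1, 5.2 | Worst-case ratio of perplexity bounds | Exactly $K$ | At most $e^\gamma\approx2.05$, sharp as $K\to\infty$ |

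**Comparison with related work.** Amin et al. (2025) attribute the success of masking to its built-in knowledge of the jump schedule. Casado Noguerales et al. (2026) give conversions between parameterizations of a reverse process. Blunda et al. (2026) obtain matching statistical rates for the two processes under sparsity. To our knowledge, the worst-case likelihood gap between efficient networks had not been determined in either direction.

It is known that the corruption can affect the difficulty of denoising. Ghio et al. (2024) study this for spin glasses, and Kim et al. (2025) study it for token orders. Gupta et al. (2024) use one-way functions to show that posterior sampling can be hard when unconditional sampling is easy. The closest precedent for Theorem 4.1 is the folklore fact that linear codes are easy to decode from erasures and apparently hard to decode from errors. Our theorem needs only one-way functions and covers all irreducible processes at once. Our lower bounds use wiretap coding (Wyner, 1975; Csiszár and Körner, 1978; Ozarow and Wyner, 1984) and the square-root law of covert communication (Bash et al., 2013).

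## 2 Preliminaries

**The forward process notations.** The vocabulary $\mathcal V$ has $K\ge2$ tokens, two of which we call $0$ and $1$. The mask is an additional symbol, and $\mathsf u$ is the uniform law on $\mathcal V$.

A *forward process* runs the same continuous-time Markov chain independently at each position. The chain has a finite state space $\mathcal Y\supseteq\mathcal V$, rates $R(a\to b)$ and kernels $W_t(b|x)$. We assume that every state is reachable from $\mathcal V$, and that $W_t(\cdot|x)$ converges as $t\to\infty$ to a limit independent of $x$. For a law $\mu$ on $\mathcal V$, write $W_t\mu$ for the output law and $I_t(\mu)$ for the mutual information between input and output. Thus $I_0(\mu)=H(\mu)$ and $I_\infty(\mu)=0$. Put $\alpha=e^{-t}$ and $\bar\alpha=1-\alpha$.

- The *absorbing* process, abs, masks each token at rate one. It retains a token with probability $\alpha$.
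- A *resampling* process has $R(a\to b)=\pi(b)$ for a positive law $\pi$ on $\mathcal Y$, so $W_t(\cdot|x)=\alpha\delta_x+\bar\alpha\pi$. The *uniform* process, unif, has $\mathcal Y=\mathcal V$ and $\pi=\mathsf u$. Unigram noise and fixed mixtures of masks and random tokens are other examples.
- A process is *irreducible* if its chain is. This includes all resampling processes.

**The training loss.** A score network maps a time $t$ and a noisy sequence $y$ to estimates of the ratios $q_t(y^{i\to a})/q_t(y)$. Here $q_t$ is the law of the noisy data, and $y^{i\to a}$ is $y$ with position $i$ set to $a$. Holding the context $y_{-i}$ fixed and varying $y_i=b$ gives a table $s^{(i)}(a|b)$. With $D(u\|v)=u\ln(u/v)-u+v$, define
$$\ell_t(x,s)=\sum_{a\ne b}R(a\to b)\,D\big(W_t(a|x)\,\big\|\,W_t(b|x)\,s(a|b)\big),\qquad
\mathcal L(s;\mathbf x)=\int_0^\infty\sum_{i=1}^d\mathbb E\,\ell_t(x_i,s^{(i)})\,dt.\tag{2}$$
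The expectation is over the context generated from the clean sequence $\mathbf x$, and over any coins of the network.

This is the denoising score entropy of Lou et al. (2024), with the average over $y_i$ written out. It is the negative ELBO, and $\exp(\mathbb E_q\mathcal L/d)$ is the perplexity bound reported in practice. Exact scores give $\mathbb E_q\mathcal L=H(q)$. The *excess loss* $\mathbb E_q\mathcal L-H(q)$ is the integrated score error, which Assumption [A1] of Huang et al. requires to be small.

For the absorbing process, write the score at a masked position as $p_{\alpha,i}(\cdot|y_{-i})/(e^t-1)$ with $p_{\alpha,i}$ a probability vector. Then (2) becomes
$$\mathcal L_{\rm abs}(p;\mathbf x)=\int_0^1\sum_{i=1}^d\mathbb E\big[-\ln p_{\alpha,i}(x_i|y_{-i})\big]\,d\alpha.\tag{3}$$

The following facts are standard; see Ou et al. (2025) and Jeon et al. (2025). Appendix A gives a proof.

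**Lemma 2.1.** *Let $\mu$ have full support on $\mathcal V$, and put $s_t^\mu(a|b)=W_t\mu(a)/W_t\mu(b)$.*

*(a) $\ell_t(x,s_t^\mu)=-\partial_t\mathrm{KL}(W_t\delta_x\|W_t\mu)$. In particular, $\int_0^\infty\ell_t(x,s_t^\mu)\,dt\le\ln(1/\mu(x))$.*

*(b) The table $s_t^\mu$ minimizes $\mathbb E_{x\sim\mu}\ell_t(x,s)$, and the minimum is $J_t(\mu):=-\partial_tI_t(\mu)$.*

*(c) Reveal the tokens of $\mathbf x$ in uniformly random order. When $j$ tokens are visible, predict the next using $\alpha\sim\mathrm{Beta}(j+1,d-j)$. The expected total log-loss equals $\mathcal L_{\rm abs}(p;\mathbf x)$.*

By (c) and Jensen's inequality, the imputation sampler of Huang et al. (their Algorithm 2) has an output law $\hat q$ with $-\ln\hat q(\mathbf x)\le\mathcal L_{\rm abs}(p;\mathbf x)$. It uses $d$ evaluations of $p$.

**Networks and advantage.** A network has *size* $S$ if, for every $t$, it is computed by a randomized Boolean circuit with $S$ gates. Outputs are binary numbers, which may be multiplied by a fixed function of $(t,a,y_i)$ such as $1/(e^t-1)$. The circuit may depend on $t$ in any measurable way, which only strengthens our lower bounds. Our constructions use elementary numerical operations, and we suppress their negligible rounding errors.

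Fix $K$. For a process $A$ and a family $q=(q_d)$ of laws on $\mathcal V^d$, let
$$\Lambda_A(q)=\inf_{s}\ \limsup_{d\to\infty}\frac1d\,\mathbb E_{q_d}\mathcal L_A(s;\mathbf X),$$
where $s$ ranges over network families of size polynomial in $d$. The *advantage* of $A$ over $B$ is
$$\mathrm{Adv}_K(A,B)=\sup_q\big[\Lambda_B(q)-\Lambda_A(q)\big].$$
The table $s_t^{\mathsf u}$ ignores the context and costs at most $\ln K$ per token. So every advantage is at most $\ln K$.

**General assumptions.** Section 3 needs no assumption. The lower bounds use the following one.

**[H]** There is a one-way function secure against polynomial-size circuits.

Under [H] there are pseudorandom generators of any polynomial stretch that are secure against such circuits (Håstad et al., 1999).

## 3 From Uniform to Absorbing Discrete Diffusion

This section converts a network for any resampling process into an absorbing network. Filling the masks with independent draws from $\pi$ produces a context with exactly the law that the network was trained on. The remaining task is to turn its score table into a prediction whose log-loss is controlled by (2). The table may be inaccurate and need not be consistent with any distribution.

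**The loss of a resampling network.** Put $r(a|b)=s(a|b)\pi(b)/\pi(a)$ and $r(b|b)=1$. We take the entries to be positive, since otherwise $\ell_t$ is infinite. Below, $\mathbb E_a$ and $\mathbb E_b$ average over independent draws from $\pi$.

**Lemma 3.1.** *Let $C_x(\alpha)=\mathrm{KL}(\alpha\delta_x+\bar\alpha\pi\,\|\,\pi)$. Then $\alpha^{-1}\ell_t(x,s)=C_x'(\alpha)-g(x)$, where*
$$g(x)=\mathbb E_b\ln r(x|b)-\mathbb E_a\,r(a|x)+1-\frac{\bar\alpha}{\alpha}\,\mathbb E_{a,b}\big[r(a|b)-1-\ln r(a|b)\big].\tag{4}$$

Only the first two terms of $g$ depend on $x$. The first rewards moves into the correct token. The second is, up to the constant $\pi(x)$, the outgoing rate of the learned reverse chain at that token. So the redundant denoising identified by Huang et al. appears as an explicit term of the loss.

**The conversion.** We give each candidate token weight $\pi(x)e^{g(x)}$. Turning losses into exponential weights in this way is familiar from Vovk (1990).

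> **Algorithm 1 (Fill and score).**
>
> **Input:** a resampling network $s$, a masked sequence $y$ with $j$ visible tokens, and a masked position $i$.
>
> 1. Draw $\alpha\sim\mathrm{Beta}(j+1,d-j)$ and put $t=\ln(1/\alpha)$.
> 2. Replace each mask in $y$ by an independent draw from $\pi$. Call the result $z$.
> 3. Return a law on $\mathcal V$ by one of two rules.
>    - *Full rule.* Evaluate $s$ at $(t,z^{i\to b})$ for all $b\in\mathcal Y$. Return $p(x)\propto\pi(x)\exp\big(\mathbb E_b\ln r(x|b)-\mathbb E_a\,r(a|x)\big)$.
>    - *One-call rule.* Evaluate $s$ at $(t,z)$. Return $p(x)\propto\pi(x)\,r(x|z_i)$.

**Theoretical results.** The proofs for this section are in Appendix B.

**Theorem 3.2.** *For all $K$ and $d$, every resampling process, every network $s$ and every $\mathbf x\in\mathcal V^d$, the full rule satisfies*
$$\mathcal L_{\rm abs}(p;\mathbf x)\le\mathcal L(s;\mathbf x)+\gamma d.$$
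*The one-call rule satisfies the same bound with $\pi^2/6\approx1.645$ in place of $\gamma$. In particular, $\mathrm{Adv}_K(\mathrm{unif},\mathrm{abs})\le\gamma$ for all $K$.*

The one-call rule predicts all masked positions from one evaluation. The full rule also needs only one evaluation if the network has the leave-one-out form $r(a|b)=\nu(a)/\nu(b)$, with $\nu$ independent of $y_i$. The conversion uses no data, so any procedure that learns a uniform model also learns an absorbing model with these guarantees.

## 4 From Absorbing to Uniform Discrete Diffusion

In the opposite direction, no conversion has any nontrivial per-token guarantee.

**Theorem 4.1.** *Assume [H] and fix $K\ge2$. There is an efficiently samplable family $(q_d)$ with $H(q_d)=o(d)$ and the following properties.*

*(i) A polynomial-size absorbing network has excess loss at most $\exp(-d^{1/9})$ for large $d$. With $d$ evaluations of it, the imputation sampler attains $\mathrm{KL}(q_d\|\hat q)\le\exp(-d^{1/9})$.*

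*(ii) For every irreducible process and every polynomial-size network $s$,*
$$\mathbb E_{q_d}\mathcal L(s;\mathbf X)\ge(1-o(1))\,d\ln K.$$
*This remains true if (2) is integrated only over $[\delta_d,T_d]$, with $\delta_d\to0$ and $T_d\to\infty$.*

*In particular, $\mathrm{Adv}_K(\mathrm{abs},\mathrm{unif})=\ln K$.*

Hence, among samplers that use accurate scores, the absorbing sampler has polynomial total cost, while a uniform network must have superpolynomial size. The proof is in Appendix C.

The construction uses the fact that an unmasked token is known to be valid. Take a block of $L$ zeros and plant ones in it with probability $\theta$. Under masking, a single visible one proves that ones were planted, so $\alpha\theta L\gg1$ suffices for detection. Under irreducible noise, ones appear in any case, and detection is impossible when $\theta^2L\ll1$. Both conditions can hold at once. We store a generator's seed in such blocks and make the rest of the sequence pseudorandom.

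## 5 Sharpness and Anisotropic Absorption

This section gives a lower bound for an arbitrary pair of processes and applies it three times.

**Releasing information in stages.** Write $A_t$ for the channel of process $A$ at time $t$. A channel $V$ is *less noisy* than a channel $W$ if, for every finite random variable $U$ jointly distributed with the input, the output of $V$ has at least as much mutual information with $U$ as the output of $W$ (Körner and Marton, 1977). When this fails, a short block of tokens can reveal a key through $W$ and hide it from $V$. We use several keys, each of which unlocks a hint about every remaining token.

**Lemma 5.1.** *Assume [H]. Let $U_1,\dots,U_m$ be independent finite random variables. Let $X\in\mathcal V$ have full support conditionally on every value of $(U_1,\dots,U_m)$, and let $\mu_j$ be its law given $U_1,\dots,U_j$. Take times*
$$\infty=t_0>t_1>\dots>t_{m+1}=0,\qquad\infty=\tau_0>\tau_1>\dots>\tau_{m+1}=0$$
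*such that $B_{\tau_j}$ is not less noisy than $A_{t_j}$ for $1\le j\le m$. Then*
$$\mathrm{Adv}_K(A,B)\ge\sum_{j=0}^m\mathbb E\big[I^B_{\tau_{j+1}}(\mu_j)-I^B_{\tau_j}(\mu_j)\big]-\sum_{j=0}^m\mathbb E\big[I^A_{t_{j+1}}(\mu_j)-I^A_{t_j}(\mu_j)\big].\tag{5}$$
*In particular, if $0<t,\tau<\infty$ and $B_\tau$ is not less noisy than $A_t$, then for every law $\mu$,*
$$\mathrm{Adv}_K(A,B)\ge I^B_\tau(\mu)-I^A_t(\mu).\tag{6}$$

Suitable hints make the inequalities behind Theorem 3.2 asymptotically tight at all noise levels simultaneously.

**Theorem 5.2.** *Under [H], $\lim_{K\to\infty}\mathrm{Adv}_K(\mathrm{unif},\mathrm{abs})=\gamma$.*

**Anisotropic absorption.** Huang et al. point out that time-variant scores accommodate unequal absorption rates, which the time-invariant parameterization does not. Such rates were used by Shi et al. (2024). This freedom can be worth a power of $K$ in perplexity. Let $\mathrm{abs}_\kappa$ mask token $1$ at rate $\kappa\in(0,1)$ and all other tokens at rate one. Let $h_2$ be the binary entropy.

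**Corollary 5.3.** *Under [H],*
$$\mathrm{Adv}_K(\mathrm{abs}_\kappa,\mathrm{abs})\ge\max_{0<\alpha<1}(\alpha^\kappa-\alpha)\ln K-h_2(1/K).$$

For example, halving the rate of a single token can improve the perplexity bound by a factor of $(1-o(1))K^{1/4}$. The exponent tends to one as $\kappa\to0$.

**No process is best on all data.** Call two channels *equivalent* if each can be obtained from the other by randomized post-processing.

**Theorem 5.4.** *Assume [H]. If some channel $A_t$ is not equivalent to any $B_\tau$ with $\tau\in[0,\infty]$, then $\mathrm{Adv}_K(A,B)>0$.*

The proofs for this section are in Appendix D.

## 6 Conclusion

For polynomial-size networks, choosing absorbing over uniform diffusion costs at most a factor $e^\gamma\approx2.05$ in the perplexity bound. Assuming one-way functions, this factor is sharp for large vocabularies, and the opposite choice can cost a factor $K$.

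These are worst-case statements, and they do not predict the size of the gap on natural text. The lower bounds concern score accuracy and the ELBO. They do not rule out good samples from a network that is a poor score estimate. We leave open the exact advantage of uniform diffusion for each fixed $K$, and the best constant attainable with one call to a general network.

## References

- A. N. Amin, N. Gruver, A. G. Wilson. Why masking diffusion works: Condition on the jump schedule for improved discrete diffusion. 2025.
- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC, 2013.
- L. Blunda, T. Farghly, U. Simsekli, A. Durmus. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.
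- R. Casado Noguerales, B. Schölkopf, T. Hofmann, A. Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- I. Csiszár, J. Körner. Broadcast channels with confidential messages. IEEE Trans. Inf. Theory, 1978.
- P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026a.
- D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026b.
- R. Gallager. A simple derivation of the coding theorem and some applications. IEEE Trans. Inf. Theory, 1965.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.
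- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- X. Huang, Y. Lin, N. Jain, K. Wang, D. Zou, Y. Ma, T. Zhang. On the $\epsilon$-free inference complexity of absorbing discrete diffusion. arXiv:2509.21835, 2025.
- M. Jeon, S. Shin, D. Jeon, A. No. Information-theoretic discrete diffusion. NeurIPS, 2025.
- J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML, 2025.
- J. Körner, K. Marton. Comparison of two noisy channels. Topics in Information Theory, 1977.
- A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.
- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.
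- L. Ozarow, A. Wyner. Wire-tap channel II. AT&T Bell Labs Tech. J., 1984.
- Y. Schiff et al. Simple guidance mechanisms for discrete diffusion models. ICLR, 2025.
- J. Shi, K. Han, Z. Wang, A. Doucet, M. Titsias. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.
- V. Vovk. Aggregating strategies. COLT, 1990.
- A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.

## Appendix A. The Proof of Lemma 2.1

(a) Put $\nu=W_t\delta_x$ and $\omega=W_t\mu$. The forward equation gives
$$-\partial_t\mathrm{KL}(\nu\|\omega)=\sum_{a\ne b}R(a\to b)\Big[\nu(a)\ln\frac{\nu(a)\omega(b)}{\nu(b)\omega(a)}-\nu(a)+\nu(b)\frac{\omega(a)}{\omega(b)}\Big]=\ell_t(x,s_t^\mu).$$
The divergence is nonnegative and equals $\ln(1/\mu(x))$ at $t=0$. This bounds the integral.

(b) The part of the expected loss that depends on $s(a|b)$ is $R(a\to b)[\omega(b)s(a|b)-\omega(a)\ln s(a|b)]$. It is minimized at $\omega(a)/\omega(b)$. Averaging (a) over $x\sim\mu$ gives the value of the minimum.

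(c) In (3), a visible set $S\not\ni i$ of size $j$ has weight $\alpha^j\bar\alpha^{d-1-j}$. This is the $\mathrm{Beta}(j+1,d-j)$ density multiplied by $j!(d-1-j)!/d!$. The last factor is the probability that $S$ is the set of predecessors of $i$ in a random order. ∎

## Appendix B. Analysis of the Conversion

### B.1 The Proof of Lemma 3.1

For $x\in\mathcal Y$, put $w_x(a)=\bar\alpha+\alpha\delta_x(a)/\pi(a)$. For every function $\phi$,
$$\mathbb E_a[w_x(a)\phi(a)]=\alpha\phi(x)+\bar\alpha\,\mathbb E_a\phi(a).$$
So (4) can be written as
$$\alpha g(x)=\mathbb E_{a,b}\big[w_x(a)\ln r(a|b)-w_x(b)\,r(a|b)+w_x(a)\big].\tag{7}$$
Since $D$ is homogeneous of degree one and the terms with $a=b$ vanish,
$$\ell_t(x,s)=\mathbb E_{a,b}\,D\big(w_x(a)\,\|\,w_x(b)r(a|b)\big)=\mathbb E_\pi[(w_x-1)\ln w_x]-\alpha g(x).$$
Finally, $C_x=\mathbb E_\pi[w_x\ln w_x]$ and $\partial_\alpha w_x=(w_x-1)/\alpha$. The first term is therefore $\alpha C_x'(\alpha)$. ∎

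### B.2 A Scalar Inequality

For $0<\alpha<1$ and $\lambda>0$, define
$$f_\alpha(\lambda)=(\lambda-1)\ln(\bar\alpha+\alpha\lambda)-\lambda\ln\lambda.$$

**Lemma B.1.** *There is a continuous nonincreasing function $\eta:[0,1)\to(0,1]$ with $\eta(0)=1$ such that*
$$c(\alpha):=f_\alpha(\eta(\alpha))+(1-\eta(\alpha))\ln\alpha$$
*has two properties. First, $\mathbb Ef_\alpha(\lambda)\le c(\alpha)$ for every positive random variable $\lambda$ of mean one. Second, $\int_0^1c(\alpha)\,d\alpha=\gamma$.*

*Proof.* With $w=\bar\alpha+\alpha\lambda$,
$$f_\alpha'(\lambda)=\ln\frac w\lambda-\frac1w,\qquad f_\alpha''(\lambda)=\frac{\alpha^2\lambda-\bar\alpha^2}{\lambda w^2}.$$
So $f_\alpha'$ first decreases from $+\infty$ and then increases to its limit $\ln\alpha$. There is thus a unique $\lambda^*$ with $f_\alpha'(\lambda^*)=\ln\alpha$. The derivative decreases on $(0,\lambda^*]$ and stays below $\ln\alpha$ afterwards. Consequently, the tangent at any point of $(0,\lambda^*]$ lies above the whole graph.

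Put $\eta=\min(1,\lambda^*)$. Since $f_\alpha'(1)=-1$, we have $\eta=1$ exactly when $\alpha\le1/e$. In both cases the tangent at $\eta$ has value $c(\alpha)$ at $\lambda=1$. Taking expectations proves the first property. Note that $c=0$ on $(0,1/e]$.

For $\alpha\ge1/e$, let $u=1/(\bar\alpha+\alpha\lambda^*)\ge1$ and $\Delta(u)=u-1+e^{-u}$. The equation for $\lambda^*$ reads $\alpha\lambda^*=e^{-u}/u$. It gives
$$\alpha=\frac{\Delta}{u},\qquad\bar\alpha=\frac{\Delta'}{u},\qquad\eta=\frac{e^{-u}}{\Delta},\qquad c=\ln\Delta+\frac{ue^{-u}}{\Delta}.$$
As $u$ runs from $1$ to $\infty$, $\alpha$ increases from $1/e$ to $1$ and $\eta$ decreases from $1$ to $0$. Also $d\alpha=(\Delta'-ue^{-u})u^{-2}du$. Integrate the term $\ln\Delta$ by parts against $-d\bar\alpha$, and use $\Delta'=1-e^{-u}=u-\Delta$:
$$\begin{aligned}\int_0^1c\,d\alpha&=\frac1e-1+\int_1^\infty\frac{\Delta'^2+e^{-u}\Delta'-ue^{-2u}}{u\Delta}\,du\\&=\frac1e-1+\int_1^\infty\Big(\frac{\Delta'}{\Delta}-\frac1u\Big)du+\int_1^\infty\frac{e^{-u}\Delta'}{\Delta}\,du.\end{aligned}$$
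The first integral in the last line is $[\ln(\Delta/u)]_1^\infty=1$. What remains is (1). ∎

### B.3 The Proof of Theorem 3.2

By Lemma 2.1(c), we may treat $\alpha$ as the integration variable in (3). Given $\mathbf x$ and $\alpha$, the filled context $z_{-i}$ has the law of the resampling process at time $t$. The filler $z_i\sim\pi$ is independent of it. Fix the context and the resulting table.

**The full rule.** Let $Z=\mathbb E_\pi e^g$, $\lambda=e^g/Z$ and $w=\bar\alpha+\alpha\lambda$. Average (7) over $x\sim\lambda\pi$, and apply $D(w(a)\|w(b)r(a|b))\ge0$:
$$\alpha\,\mathbb E_\pi[\lambda g]=\mathbb E_{a,b}\big[w(a)\ln r(a|b)-w(b)r(a|b)+w(a)\big]\le\mathbb E_{a,b}\Big[w(a)\ln\frac{w(a)}{w(b)}\Big]=\alpha\,\mathbb E_\pi[(\lambda-1)\ln w].$$
By Lemma B.1,
$$\ln Z=\mathbb E_\pi[\lambda g-\lambda\ln\lambda]\le\mathbb E_\pi f_\alpha(\lambda)\le c(\alpha).$$
The prediction is normalized over $\mathcal V\subseteq\mathcal Y$, so $p(x)\ge\pi(x)e^{g(x)}/Z$. Lemma 3.1 now gives
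$$-\ln p(x)\le\frac{\ell_t(x,s)}\alpha+\Big[\ln\frac1{\pi(x)}-C_x'(\alpha)\Big]+c(\alpha).\tag{8}$$
Set $x=x_i$, take expectations, sum over $i$ and integrate over $\alpha$. The first term gives $\mathcal L(s;\mathbf x)$, since $|d\alpha|=\alpha\,dt$. The bracket integrates to zero, since $C_x(0)=0$ and $C_x(1)=\ln(1/\pi(x))$. The last term gives $\gamma d$.

**The one-call rule.** Put $\rho_b=\mathbb E_a\,r(a|b)$. When $z_i=b$, we have $p(x)\ge\pi(x)r(x|b)/\rho_b$. In (4), use $\rho_x\ge0$ and $\mathbb E_a\ln r(a|b)\le\ln\rho_b$. This yields
$$\mathbb E_b[-\ln p(x)]\le\ln\frac1{\pi(x)}-g(x)+\mathbb E_b\Big[1+\frac{\ln\rho_b}\alpha-\frac{\bar\alpha}\alpha(\rho_b-1)\Big].$$
The last bracket is largest at $\rho_b=1/\bar\alpha$, where it equals $-\ln(1-\alpha)/\alpha$. So (8) holds on average over $z_i$ with this function in place of $c$. Its integral is $\sum_{k\ge1}k^{-2}=\pi^2/6$.

Both rules preserve polynomial size, which gives the bound on the advantage. ∎

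## Appendix C. Analysis of the Separation

Here and in Appendix D, $n=\lfloor d^{1/8}\rfloor$ is the key length. Two families of random variables are *indistinguishable* if every polynomial-size circuit family has advantage $o(1)$ in telling them apart. Circuits are nonuniform, so they may hardwire the worst position $i$. All $o(1)$ terms below are therefore uniform in $i$.

### C.1 Pseudorandom Tokens Incur the Full Loss

**Lemma C.1.** *Fix a process and a time $t>0$. Suppose that $(X_i,y_{-i})$ is indistinguishable from a pair $(X',y')$. Suppose also that there is a random law $\mu$, taking values in a fixed finite set of full-support laws, such that $X'$ has law $\mu$ given $(\mu,y')$. Then every polynomial-size network satisfies*
$$\mathbb E\,\ell_t(X_i,s^{(i)})\ge\mathbb EJ_t(\mu)-o(1).$$

*Proof.* Choose a constant $M$ with $M\min_x\mu(x)\ge J_t(\mu)$ for every possible $\mu$. Every table $s$ satisfies
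$$\mathbb E_{x\sim\mu}\min\{\ell_t(x,s),M\}\ge J_t(\mu).$$
Indeed, if some token is truncated, its term alone is large enough. Otherwise Lemma 2.1(b) applies. So the truncated loss on $(X',y')$ has mean at least $\mathbb EJ_t(\mu)$.

The table is obtained from $|\mathcal Y|$ evaluations of the network. The truncated loss is a continuous function of its finitely many entries, each of which lies in the compact space $[0,\infty]$. It can thus be computed to any fixed accuracy by comparing the entries with finitely many thresholds. It is also bounded, so its means on the two pairs differ by $o(1)$. Removing the truncation only increases the loss. ∎

### C.2 The Proof of Theorem 4.1

**The distribution.** Draw a uniform key $k\in\{0,1\}^n$. The sequence has a header of $n^7$ tokens and a body of $N=d-n^7$ tokens.

The header has one block of length $n^6$ for each key bit. If the bit is $0$, the block consists of zeros. If it is $1$, each token is independently $1$ with probability $n^{-4}$ and $0$ otherwise.

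Identify $\mathcal V$ with a product of prime fields. The body is $G(k)+\zeta$. Here $G(k)\in\mathcal V^N$ is pseudorandom, and $\zeta$ is an independent random codeword in which any $h=\lceil4N/n\rceil$ coordinates are independent and uniform.

We construct $\zeta$ independently over each prime factor $\mathbb F$. Take $N$ distinct elements $z_i$ of an extension of degree $O(\ln d)$, and view $v_i=(1,z_i,\dots,z_i^{h-1})$ as vectors over $\mathbb F$. Any $h$ of them are linearly independent, by the Vandermonde determinant. Put $\zeta_i=\langle\xi,v_i\rangle$ for a uniform vector $\xi$. Then
$$H(q_d)\le n^7\ln K+n\ln2+O(h\ln d)=o(d).$$

**Part (i).** The network works in two regimes.

For $\alpha<1/n$, it predicts as if the body were uniform and independent of the header. This is efficient, because the header blocks are independent and each is a mixture of two product laws. The prediction is exactly the true conditional whenever fewer than $h$ body tokens are visible. The opposite event has probability at most $\binom Nhn^{-h}\le(e/4)^h\le e^{-n}$ for large $d$.

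For $\alpha\ge1/n$, it sets a bit of $\hat k$ to $1$ exactly when the corresponding block has a visible one. Even with position $i$ withheld,
$$\Pr[\hat k\ne k]\le n(1-n^{-5})^{n^6-1}\le ne^{1-n}.$$
It then predicts from the data law conditioned on the key being $\hat k$. Under this law the header tokens are independent, and the body is uniform on a coset of a linear code. Gaussian elimination computes the conditionals. On an inconsistent input, the network predicts $\mathsf u$.

In both regimes, mix the prediction with $\mathsf u$ using weight $e^{-n}$. This adds at most $2e^{-n}$ to the log-loss and caps it at $n+\ln K$. Conditioning on $k$ cannot increase entropy. So, for all $\alpha$ and $i$,
$$\mathbb E[-\ln p_{\alpha,i}(X_i|y_{-i})]\le H(X_i\,|\,y_{-i})+2e^{-n}+ne^{1-n}(n+\ln K).$$
Lemma 2.1(c) and the chain rule give $\int_0^1\sum_iH(X_i|y_{-i})\,d\alpha=H(q_d)$. The excess loss is thus $O(dn^2e^{-n})\le\exp(-d^{1/9})$ for large $d$. The sampling bound follows from $-\ln\hat q\le\mathcal L_{\rm abs}$.

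**Part (ii).** Fix an irreducible process and $t>0$. All entries of $W_t$ are positive, so $\chi_t:=\chi^2(W_t\delta_1\|W_t\delta_0)$ is finite. Use $\mathrm{KL}\le\chi^2$ at each position. For every key, the divergence of the noisy header from a noisy all-zero header is then at most
$$n^7\cdot n^{-8}\chi_t=o(1).$$
Replacing the header by zeros therefore changes the joint law of the body and the noisy sequence by $o(1)$ in total variation.

After this replacement, the key enters only through $G(k)$, which we may indistinguishably replace by a uniform string. Each body token is then uniform and independent of its context. By Lemma C.1, its expected loss is at least $J_t(\mathsf u)-o(1)$. Losses are nonnegative and $N/d\to1$, so Fatou's lemma gives
$$\liminf_{d\to\infty}\frac1d\,\mathbb E_{q_d}\mathcal L(s;\mathbf X)\ge\int_0^\infty J_t(\mathsf u)\,dt=\ln K.$$
The argument is unchanged if the integrand is multiplied by the indicator of $[\delta_d,T_d]$. ∎

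## Appendix D. Analysis of General Forward Processes

### D.1 Hiding a Key

The next lemma is the usual wiretap construction. We use two standard facts about a finite memoryless channel $U\to Y$ and a codebook of $e^{R_0L+O(1)}$ independent words drawn from $P_U^{\otimes L}$. A uniformly chosen word is transmitted.

- If $R_0<I(U;Y)$, the expected decoding error is $e^{-\Omega(L)}$ (Gallager, 1965).
- If $R_0>I(U;Y)$, the expected total variation distance between the output law and $P_Y^{\otimes L}$ is $e^{-\Omega(L)}$ (the soft covering lemma; see Cuff, 2013).

**Lemma D.1.** *Suppose $V$ is not less noisy than $W$. Then $n$-bit keys have a randomized encoding in $O(n\ln n)$ tokens with two properties. A polynomial-size circuit recovers each key from the output of $W$ with error at most $1/n$. The output laws of $V$ for any two keys are within $1/n$ in total variation.*

*Proof.* Choose $(U,X)$ such that the output of $W$ has strictly more information about $U$ than the output of $V$. Choose $R_0$ between the two values. Draw two codebooks of rate $R_0$, one for each value of a bit. To encode the bit, pass a uniform word of its codebook through $P_{X|U}$.

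Apply the first fact to the union of the codebooks, and the second to each separately. For some fixed choice of codebooks, both decoding errors through $W$ and the distance between the two output laws through $V$ are $e^{-\Omega(L)}$. Take $L=O(\ln n)$ so that they are at most $n^{-2}$, and encode the key bit by bit. The decoder is a lookup table of polynomial size. ∎

### D.2 The Proof of Lemma 5.1

**The distribution.** Draw independent keys $k_1,\dots,k_m$. The header contains the encoding of each $k_j$ from Lemma D.1, with $W=A_{t_j}$ and $V=B_{\tau_j}$. It has $o(d)$ tokens.

Expand $k_j$ into hints $(U_{j,i})_i$, one for each body position, that are indistinguishable from independent copies of $U_j$. Given the keys, draw the body tokens independently, with $X_i$ following the law of $X$ given $(U_{1,i},\dots,U_{m,i})$.

Let $\mu_{j,i}$ be $\mu_j$ evaluated at $(U_{1,i},\dots,U_{j,i})$. It takes values in a fixed finite set. By pseudorandomness, its law is within $o(1)$ of the law of $\mu_j$.

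**A network for $A$.** At header positions, use $s_t^{\mathsf u}$. This costs $o(d)$ in total.

At a time $t\in(t_{j+1},t_j)$, recover $k_1,\dots,k_j$ from the header. To recover $k_l$, run the forward chain on its encoding for a further time $t_l-t$ and apply the decoder. At body position $i$, output the table $s_t^{\mu_{j,i}}$ computed from the recovered keys.

Decoding fails with probability at most $m/n$. On failure, the loss is at most $\sum_{x,\mu}\ell_t(x,s_t^\mu)$, summed over finitely many full-support laws $\mu$. This function of $t$ is integrable by Lemma 2.1(a). By Lemma 2.1(b), the loss per body token is therefore at most
$$\sum_{j=0}^m\int_{t_{j+1}}^{t_j}\mathbb EJ_t^A(\mu_j)\,dt+o(1).$$
So $\Lambda_A(q)$ is at most the second sum in (5).

**Every network for $B$.** Fix $\tau\in(\tau_{j+1},\tau_j)$. For $l>j$, the channel $B_\tau$ is a post-processing of $B_{\tau_l}$. We may therefore replace the encodings of $k_{j+1},\dots,k_m$ by encodings of zero. This changes the joint law of the body and the noisy sequence by at most $m/n$ in total variation.

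These keys now enter only through their hints, which we may indistinguishably replace by truly independent ones. In the resulting experiment, given $k_1,\dots,k_j$, the body tokens have laws $\mu_{j,i}$ and are independent of each other and of the header. By Lemma C.1, each has expected loss at least $\mathbb EJ_\tau^B(\mu_j)-o(1)$. Fatou's lemma shows that $\Lambda_B(q)$ is at least the first sum in (5). This proves (5).

**The special case.** Let $\mu$ have full support. Take $m=1$ and $U_1\sim\mu$, and draw $X$ from $(1-\epsilon)\delta_{U_1}+\epsilon\mu$. Then $\mu_0=\mu$, and the terms of (5) involving $\mu_1$ vanish as $\epsilon\to0$. This gives (6). Continuity extends it to all $\mu$. ∎

### D.3 The Proof of Theorem 5.2

The upper bound is Theorem 3.2. For the lower bound, index both processes by their retention probabilities.

**Comparing the channels.** Let $U$ be a uniform sign, and let $X\in\{0,1\}$ equal $1$ with probability $(1+\epsilon U)/2$. Under absorption with retention $\beta$, the output has information $\beta\epsilon^2/2+o(\epsilon^2)$ about $U$.

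Under uniform noise with retention $\alpha$, the outputs $0$ and $1$ have probabilities $\alpha/2+\bar\alpha/K\mp\alpha\epsilon U/2$. The other outputs do not depend on $U$. The information is thus
$$\frac{\alpha^2}{\alpha+2\bar\alpha/K}\cdot\frac{\epsilon^2}2+o(\epsilon^2).$$
The first factor exceeds $\alpha-2/K$. So absorption with retention $\alpha-2/K$ is not less noisy than uniform noise with retention $\alpha$.

**Choosing the hints.** Fix $m$ and let $K>2(m+1)$. Put $\alpha_j=j/(m+1)$, and for $j\le m$ put $\eta_j=\eta(\alpha_j)$, with $\eta$ from Lemma B.1. Let $U_1,\dots,U_m$ be independent uniform tokens, and define
$$\mu_j=\eta_j\mathsf u+\sum_{l=1}^j(\eta_{l-1}-\eta_l)\,\delta_{U_l}.$$
These are full-support laws, because $\eta$ is positive and nonincreasing. If $X$ is drawn from $\mu_m$, its law given $U_1,\dots,U_j$ is $\mu_j$.

Apply Lemma 5.1 with retentions $\alpha_j$ for $A=\mathrm{unif}$ and $\alpha_j-2/K$ for $B=\mathrm{abs}$, where $1\le j\le m$. Absorption with retention $\beta$ has information $\beta H(\mu)$. The shift by $2/K$ shortens only the first interval, so
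$$\mathrm{Adv}_K(\mathrm{unif},\mathrm{abs})\ge\sum_{j=0}^m\int_{\alpha_j}^{\alpha_{j+1}}\mathbb E\big[H(\mu_j)-\partial_\alpha I^{\rm unif}(\mu_j)\big]\,d\alpha-\frac{2\ln K}K.$$

**Evaluating the bound.** For $\lambda=K\mu$ and $w=\bar\alpha+\alpha\lambda$, we have $H(\mu)=\ln K-\mathbb E_{\mathsf u}[\lambda\ln\lambda]$ and $I^{\rm unif}(\mu)=C(\alpha)-\mathbb E_{\mathsf u}[w\ln w]$. Here $C$ is the common value of the functions $C_x$. Hence
$$H(\mu)-\partial_\alpha I^{\rm unif}(\mu)=[\ln K-C'(\alpha)]+\mathbb E_{\mathsf u}f_\alpha(K\mu).$$
The bracket integrates to zero over $(0,1)$. Since $f_\alpha(\lambda)\ge\lambda\ln\alpha-\ln w$ and $\mathbb E_{\mathsf u}\ln w\le0$, the last term is at least $\ln\alpha$. This lower bound is integrable, so Fatou's lemma applies to both limits below.

First let $K\to\infty$. The function $K\mu_j$ equals $\eta_j$ except at no more than $j$ tokens, which carry the remaining mass $1-\eta_j$. Since $f_\alpha(\lambda)/\lambda\to\ln\alpha$ as $\lambda\to\infty$,
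$$\mathbb E_{\mathsf u}f_\alpha(K\mu_j)\longrightarrow f_\alpha(\eta_j)+(1-\eta_j)\ln\alpha,$$
uniformly over the values of the hints. Then let $m\to\infty$. By continuity of $\eta$, the integrand tends to $c(\alpha)$. We conclude that
$$\liminf_{K\to\infty}\mathrm{Adv}_K(\mathrm{unif},\mathrm{abs})\ge\int_0^1c(\alpha)\,d\alpha=\gamma.\qquad∎$$

### D.4 The Proof of Corollary 5.3

At time $t$, the process $A=\mathrm{abs}_\kappa$ retains token $1$ with probability $\alpha^\kappa$ and the other tokens with probability $\alpha$. Take $U=X\in\{0,1\}$ with $\Pr[X=1]=\theta$. Mutual information is the expected divergence of the posterior from the prior, so the output $1$ alone contributes $\alpha^\kappa\theta\ln(1/\theta)$.

Isotropic absorption with retention $\beta$ gives $\beta h_2(\theta)$, which is asymptotic to $\beta\theta\ln(1/\theta)$ as $\theta\to0$. For $\beta<\alpha^\kappa$, it is therefore not less noisy than $A_t$.

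The output of $A_t$ can be simulated from the indicator of $\{X=1\}$ together with an isotropic output of retention $\alpha$. Thus $I_t^A(\mathsf u)\le\alpha\ln K+h_2(1/K)$. Apply (6) with $\mu=\mathsf u$ and let $\beta\uparrow\alpha^\kappa$. ∎

### D.5 The Proof of Theorem 5.4

Suppose $\mathrm{Adv}_K(A,B)\le0$. The channels at times $0$ and $\infty$ are equivalent for all processes, so fix $0<t<\infty$.

**Matching the information.** Let $\tau^*$ be the supremum of the times $\tau>0$ at which $I_\tau^B(\mu)>I_t^A(\mu)$ for some $\mu$. Set $\tau^*=0$ if there are none.

By (6), at each such time $B_\tau$ is less noisy than $A_t$. Taking $U=X$ shows that $I_\tau^B\ge I_t^A$ on all laws. By continuity, $I_{\tau^*}^B\ge I_t^A$, and this is immediate if $\tau^*=0$. For $\tau>\tau^*$ we have $I_\tau^B\le I_t^A$. Hence $I_{\tau^*}^B\le I_t^A$, and this is immediate if $\tau^*=\infty$. So $A_t$ and $B_{\tau^*}$ have the same mutual information for every input law.

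**Information determines the channel.** For a finite channel $W$, write each nonzero vector $W(b|\cdot)$ as a weight times a probability vector $v$ on $\mathcal V$. Merging outputs with the same $v$ gives an equivalent channel. It is described by weights $\sigma(v)$ with total $K$, and its mutual information is
$$-\sum_v\sigma(v)\,\langle\mu,v\rangle\ln\langle\mu,v\rangle+(\text{a linear function of }\mu).$$
Along the segment $\mu_\theta=(1-\theta)\mu+\theta\mu'$, the second derivative is the rational function
$$-\sum_v\sigma(v)\,\frac{\langle\mu'-\mu,v\rangle^2}{\langle\mu_\theta,v\rangle}.$$

Consider the finitely many nonconstant vectors $v$ that occur in either channel. For generic $\mu$ and $\mu'$, their ratios $\langle\mu',v\rangle/\langle\mu,v\rangle$ are distinct and different from one. They therefore produce distinct poles, whose residues determine their weights. The total $K$ then determines the weight of the constant vector. So $A_t$ and $B_{\tau^*}$ have the same weights and are equivalent. ∎
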